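\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\RR{\mathbb R}
\def\KK{\mathbb K}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\by{\mathbf y}
\def\be{\mathbf e}
\def\bv{\mathbf v}
\def\X{\mathcal X}
\def\H{\mathcal H}
\def\A{\mathcal A}
\def\vol{\operatorname{vol}}
\def\Tr{\operatorname{Tr}}
\allowdisplaybreaks

\begin{document}

\title{Exact Rates and Runge Instability of Distributed Regression\\ with Gaussian and Other Smooth Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian kernel with a target of finite smoothness is the standard example of an imperfect kernel. It satisfies no source condition, so the theory of divide and conquer regression does not cover it. We determine the exact learning rate in this case. Suppose that $N$ observations are split among $m$ machines with $n$ observations each, and that the target has H\"older smoothness $s$ on a convex domain in $\RR^d$. For a fixed Gaussian kernel, the best risk of averaged kernel ridge regression, with or without bias correction, is of order
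$$N^{-\frac{2s}{2s+d}}+(n\log^qN)^{-\frac{2s}{d+q}},$$
provided $n$ is at least a small power of $N$. Here $q=1$ for a domain with analytic boundary and $q=d$ for a polytope. Hence the minimax rate is attained if and only if $m=O(N^{(2s-q)/(2s+d)}\log^qN)$, and a single machine attains it if and only if $s\ge q/2$. The obstruction is a Runge phenomenon at the boundary. Past the threshold, regularizing for the total sample size makes the error explode, and even an oracle choice of the parameter does not restore the rate. The results hold for general spectral algorithms, for shrinking bandwidths, and for translation invariant kernels whose spectrum decays like $e^{-\tau|\xi|^a}$ with any $a>0$. We also prove that every algorithm that is linear in the responses has the same instability once its noise free error is too small.
\end{abstract}

\section{Introduction}\label{sec:intro}

Divide and conquer is the simplest way to apply a kernel method to a large data set. The $N$ observations are split among $m$ machines, each machine fits its $n=N/m$ observations, and the fits are averaged. Averaging reduces variance but not bias, so each machine must regularize as lightly as if it held all the data. The central question is how large $m$ can be before this stops working. It has been studied at length for regression functions in the reproducing kernel Hilbert space of the kernel \cite{ZDW,LGZ,GSW,SC,LSC}, where smoother kernels generally permit more machines.

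Sun and Wu \cite{SW} stressed that in practice the regression function is rarely in this space. Their leading example of such an imperfect kernel is a Gaussian kernel with a target that is not infinitely differentiable. They proved capacity independent optimal rates under a source condition of arbitrarily small order. They also reported experiments in which an imperfect Gaussian kernel tolerates more machines than a perfect Sobolev kernel. Their theorems, however, do not reach this example, because for a Gaussian kernel a source condition of any positive order forces the target to be infinitely differentiable \cite{SZ}.

The goal of this paper is to settle the example. The answer is governed by a quantity that is absent from source and capacity conditions, namely the sharpest corner of the domain. We make four contributions.
\begin{itemize}
\item First, we find the exact order of the risk as a function of $n$, $m$ and the bandwidth, including the logarithmic factor. This gives a necessary and sufficient condition on the number of machines. A fixed Gaussian kernel can be minimax optimal, but on polynomially fewer machines than a spline kernel. On a cube it is suboptimal even with one machine when $s<d/2$.

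\item Second, we show that the failure is abrupt. An explicit index $T$ measures how far the boundary is undersampled. The usual bias and variance bound holds for $T\le c\log N$, while the risk exceeds $e^{cT}$ for $T\ge C\log N$. Neither bias correction nor a data driven choice of the regularization parameter avoids the loss.

\item Third, we prove a trade-off for all response weighted algorithms, the class for which \cite{SW} bounds the distributed risk by a noise free error and a variance term. Beyond a sharp level, making the first term smaller forces the second to explode.

\item Last, the upper bounds rest on a sampling inequality for random points in a regime where the empirical and population norms need not be equivalent. We bound the distortion between them and confine its effect to a thin layer.
\end{itemize}

Section \ref{sec:results} states the setting and the main results and compares them with the literature. Section \ref{sec:framework} treats response weighted algorithms. Section \ref{sec:pre} contains preliminary lemmas. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:conclusion} discusses consequences and limitations.

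\section{Problem setting and main results}\label{sec:results}

The data are $N=mn$ independent observations from a distribution $\rho$ on $\X\times\RR$, split into subsets $D_1,\dots,D_m$ of size $n$. The regression function is $f^*(x)=\bE[y|x]$, and $\|\cdot\|$ is the norm of $L^2(\rho_\X)$. We make three assumptions.

\medskip
\noindent{\bf Assumption 1.} The set $\X\subset\RR^d$ is a convex body of \emph{corner order} $q\in\{1,\dots,d\}$, in the following sense.
\begin{enumerate}
\item[(a)] Some boundary point has $q$ supporting hyperplanes with linearly independent normals.
\item[(b)] There are finitely many real analytic diffeomorphisms $\Phi$, defined near $[-1,1]^d$, such that $\Phi([-1,1]^d)\subset\X$ and the sets $\Phi([-1,0]^q\times[-\frac12,\frac12]^{d-q})$ cover $\X$.
\end{enumerate}

A convex body with real analytic boundary, such as a ball, has $q=1$: flatten the boundary near each point and use compactness. A convex polytope has $q=d$: use a vertex for (a), and affine charts in each simplex of a triangulation for (b). Corner orders add under products, so a solid cylinder in $\RR^3$ has $q=2$.

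\medskip
\noindent{\bf Assumption 2.} For a bandwidth $0<h\le1$, the kernel is
$$K(x,x')=\int_{\RR^d}e^{i\xi\cdot(x-x')}w_h(\xi)\,d\xi,\qquad w_h(\xi)=h^dw(h\xi),$$
where $w$ is even and $w(\xi)\asymp(1+|\xi|)^\beta e^{-\tau|\xi|^a}$ for some $a,\tau>0$ and $\beta\in\RR$.

\medskip
Gaussian kernels have $a=2$. The kernels $(1+|x-x'|^2/h^2)^{-\alpha}$ with $\alpha>d/2$ have $a=1$. A fixed kernel corresponds to $h=1$. We regard the kernel space $\H_K$ as a space of functions $u(x)=\int e^{i\xi\cdot x}\hat u(\xi)d\xi$ on $\RR^d$, with $\|u\|_K^2=\int|\hat u|^2/w_h$.

\medskip
\noindent{\bf Assumption 3.} The marginal $\rho_\X$ has a density on $\X$ between two positive constants. The function $f^*$ is the restriction of a function in the unit ball of the H\"older space $C^s(\RR^d)$, $s>0$, and ${\rm var}(y|x)\le\sigma^2$ for some $\sigma>0$.

\medskip
We write $\mathcal P_s$ for the class of such distributions with a given marginal. Constants $c,C>0$ may change from line to line. They depend on the fixed quantities in the assumptions, on the constant in \eqref{eq:filter} and on the number $\varepsilon$ below, but never on $n,m,h$ or the regularization parameter. All statements are for $N$ larger than such a constant.

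\subsection{Distributed spectral algorithms}

For one subset with inputs $x_1,\dots,x_n$, let $Su=(u(x_i))_{i\le n}$, and let $S^*$ be the adjoint of $S:\H_K\to\RR^n$. Put $\KK=\frac1nSS^*$ and $\hat L=\frac1nS^*S$. The matrix $\KK$ is almost surely invertible. A spectral algorithm maps the responses $\by$ to
$$\A_\lambda\by=\tfrac1nS^*\KK^{-1}\psi_\lambda(\KK)\by,$$
where the filter satisfies
\begin{equation}\label{eq:filter}
0\le\psi_\lambda(\mu)\le1,\qquad\psi_\lambda(\mu)\le C\mu/\lambda,\qquad1-\psi_\lambda(\mu)\le C\lambda/\mu .
\end{equation}
Kernel ridge regression (KRR) has $1-\psi_\lambda(\mu)=\lambda/(\lambda+\mu)$. Its bias corrected version (BCKRR) \cite{GSW,SW} has $1-\psi_\lambda(\mu)=\lambda^2/(\lambda+\mu)^2$. Gradient flow and spectral cut-off are further examples. Let $f_{D_\ell,\lambda_\ell}$ be the output on $D_\ell$ with parameter $\lambda_\ell$, and put
$$\bar f=\frac1m\sum_{\ell=1}^mf_{D_\ell,\lambda_\ell},\qquad
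\mathcal R(n,m)=\inf_{\lambda_1,\dots,\lambda_m}\ \sup_{\rho\in\mathcal P_s}\bE\|\bar f-f^*\|^2 .$$
The infimum is over positive parameters, deterministic or random, that are independent of the data. We write $\bar f_\lambda$ when all parameters equal $\lambda$.

It is convenient to describe $\lambda$ by the resolution $1/k$ that it produces. For $k\ge1/h$ define
\begin{equation}\label{eq:scales}
p(k)=\min\{k,(hk)^a\},\qquad
\Lambda(k)=p(k)\log\frac{e(hk)^a}{p(k)},\qquad
T(k)=p(k)\Big(\frac{k^d}n\Big)^{1/q}.
\end{equation}
With $\lambda=e^{-\Lambda(k)}$, the estimator will be seen to resemble a polynomial of degree about $p(k)$ on each patch of diameter $p(k)/k$. For a fixed Gaussian kernel, $p(k)=k$ and $\Lambda(k)=k\log(ek)$, and on an interval $T(k)=k^2/n$. Define the statistically optimal resolution $k_*$ and the largest stable resolution $k_\circ$ by
$$k_*=N^{\frac1{2s+d}},\qquad T(k_\circ)=\log N .$$

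\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, and let $h\min\{n^{1/d},k_*\}\ge N^\varepsilon$ for some fixed $\varepsilon>0$. Then for every spectral algorithm
$$\mathcal R(n,m)\asymp N^{-\frac{2s}{2s+d}}+k_\circ^{-2s}.$$
Consequently, the minimax rate $N^{-\frac{2s}{2s+d}}$ is attained if and only if
$$m=O\Big(N^{\frac{2s}{2s+d}}\Big(\frac{\log N}{p(k_*)}\Big)^q\Big).$$
\end{theorem}

For a fixed kernel the condition of the theorem only asks that $n$ be at least a small power of $N$. Substituting $p(k)=k$ gives the following.

\begin{corollary}\label{cor:gauss}
Let the kernel be fixed with $a\ge1$, for instance Gaussian, and let $n\ge N^\varepsilon$. Then
$$\mathcal R(n,m)\asymp N^{-\frac{2s}{2s+d}}+(n\log^qN)^{-\frac{2s}{d+q}} .$$
The minimax rate is attained if and only if $m=O\big(N^{\frac{2s-q}{2s+d}}\log^qN\big)$. With one machine it is attained if and only if $s\ge q/2$.
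\end{corollary}

For a fixed kernel with $a<1$ the threshold is $N^{(2s-aq)/(2s+d)}\log^qN$. Thus the number of machines decreases as the kernel gets smoother, until the kernel is analytic. For a Gaussian kernel of bandwidth $h$ we have $p(k_*)=\min\{k_*,h^2k_*^2\}$. Shrinking the bandwidth has no effect on the threshold until $h\approx k_*^{-1/2}$. After that the exponent of the threshold rises to $2s/(2s+d)$ as $h$ approaches $1/k_*$.

\subsection{The range of the regularization parameter}

Call $k$ \emph{admissible} if $N^\varepsilon/h\le k\le N$. The next theorem describes both sides of the transition.

\begin{theorem}\label{thm:cliff}
Let Assumptions 1--3 hold and let $k$ be admissible.
\begin{enumerate}
\item[{\rm(i)}] Suppose $T(k)\le c\log N$. Draw $\log(1/\lambda)$ uniformly from $[\Lambda(k),2\Lambda(k)]$, independently of the data. Then
$$\bE\|\bar f_\lambda-f^*\|^2\le C\Big(k^{-2s}+\frac{\sigma^2k^d}N\Big).$$
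If $T(k)^q\le c/\log N$, this holds for every fixed $\lambda$ in the same range.
\item[{\rm(ii)}] Suppose $T(k)\ge C\log N$, $k^d\le n$ and ${\rm var}(y|x)=\sigma^2$. If the parameters are deterministic and $\lambda_\ell\le e^{-\Lambda(k)}$ for at least one $\ell$, then
$$\bE\|\bar f-f^*\|^2\ge e^{cT(k)} .$$
\end{enumerate}
\end{theorem}

So if $m$ exceeds the threshold by a power of $N$, the choice $\lambda=e^{-\Lambda(k_*)}$ dictated by the total sample size gives a risk of at least $\exp(N^c)$. The loss in the rate is not caused by rare samples, and cross validation of $\lambda$ cannot prevent it.

\begin{theorem}\label{thm:oracle}
In the setting of Theorem \ref{thm:main}, consider KRR or BCKRR with independent $N(0,\sigma^2)$ noise. There is an $f^*$ in the unit H\"older ball such that, with probability at least $1-1/N$,
$$\inf_{\lambda>0}\|\bar f_\lambda-f^*\|^2\ge ck_\circ^{-2s}.$$
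\end{theorem}

\subsection{Comparison with literature}

Distributed regression with imperfect kernels is analyzed by Sun and Wu \cite{SW} and by Lin and Cevher \cite{LC}. Both assume a source condition, and their optimal bounds need $n\lambda\gtrsim1$. In our problem no source condition holds and the right $\lambda$ is of size $\exp(-N^c)$. For targets inside the Gaussian kernel space, \cite{ZDW,LSC} allow a large number of machines under conditions on the eigenfunctions. For periodic smoothing splines of order $s$, the critical number is $N^{2s/(2s+1)}$ up to a logarithm \cite{SC,LSC}. By Corollary \ref{cor:gauss}, a fixed Gaussian kernel on an interval allows only $N^{(2s-1)/(2s+1)}\log N$. For $s=1$ the exponents are $2/3$ and $1/3$.

On one machine, Eberts and Steinwart \cite{ES} obtain nearly minimax rates for Gaussian kernels with a shrinking bandwidth and clipping. The idea that a fixed Gaussian kernel can reach minimax rates through an exponentially small $\lambda$ is due to Lin and Reimherr \cite{LR}, who consider Sobolev smoothness above $d/2$. Corollary \ref{cor:gauss} shows that for H\"older classes $d/2$ is the true threshold on a polytope, while on a ball it is $1/2$ in every dimension. The general theory of misspecified spectral algorithms \cite{FS,ZLL} again rests on source conditions.

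The mechanism behind the lower bounds is known in numerical analysis. Coppersmith and Rivlin \cite{CR} showed that polynomials of degree $k$ bounded at $n$ equispaced points can be as large as $e^{ck^2/n}$. Platte, Trefethen and Kuijlaars \cite{PTK} deduced that fast recovery of analytic functions from such points is unstable, and Section \ref{sec:framework} follows their reasoning. Other deterministic and random points on an interval are treated in \cite{APS,XZ}. The Runge phenomenon for Gaussian interpolation and the benefit of extra points near the boundary appear in \cite{PD,RZ}. Polynomial least squares is stable when $n/\log n$ exceeds a multiple of the supremum of the inverse Christoffel function \cite{CDL}, which has order $k^{d+1}$ on a ball and $k^{2d}$ on a cube \cite{DP}. Our upper bounds go past this sufficient condition by a factor $\log^{q+1}N$, and our lower bounds show that nothing more can be gained. The sampling inequality of Section \ref{sec:upper} combines a standard estimate for $hp$ finite elements \cite{Schwab} with the small ball method \cite{KM}.

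\section{A trade-off for response weighted algorithms}\label{sec:framework}

We first record some consequences of \eqref{eq:scales}. The functions $p,\Lambda,T$ are continuous and increasing, and for $M\ge1$
\begin{equation}\label{eq:scaling}
\Lambda(Mk)\ge M^{\min(a,1)}\Lambda(k),\qquad MT(k)\le T(Mk)\le M^CT(k).
\end{equation}
For admissible $k$ we have $h\ge1/N$ and $N^c\le p\le\Lambda\le Cp\log N$. Here and below the argument $k$ is omitted when it is clear. If $k$ is admissible and $M$ is a constant, then $k/M$ is admissible with $\varepsilon/2$ in place of $\varepsilon$. For vectors we write $|\bv|$ for the Euclidean norm and $\|\bv\|_n=|\bv|/\sqrt n$, with inner product $\langle\cdot,\cdot\rangle_n$. For functions, $\|u\|_n=\|Su\|_n$.

Following \cite{SW}, an algorithm is \emph{response weighted} if its output is $\A\by$ for a linear map $\A:\RR^n\to L^2(\rho_\X)$ that depends only on the inputs. Write $\by=Sf^*+\be$. Given the inputs, the noise variables are independent and centered. If all machines use the same algorithm, then as in \cite[Section 3]{SW}
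\begin{equation}\label{eq:dec}
\bE\|\bar f-f^*\|^2\le\bE\|\A Sf^*-f^*\|^2+\frac1m\bE\|\A\be\|^2 .
\end{equation}
If ${\rm var}(y|x)=\sigma^2$, one machine uses $\A$, and the others use any response weighted algorithms, then the variance from that machine alone gives
\begin{equation}\label{eq:varlow}
\bE\|\bar f-f^*\|^2\ge\frac{\sigma^2}{m^2}\,\bE\sup_{|\bv|=1}\|\A\bv\|^2 .
\end{equation}
The bound \eqref{eq:dec} suggests looking for base algorithms with very small noise free error. The next theorem shows how far this can go.

\begin{theorem}\label{thm:tradeoff}
Let $k$ be admissible, with $T(k)\ge C\log N$ and $k^d\le n$. Suppose that a response weighted algorithm satisfies
$$\sup_{\|g\|_K\le1}\bE\|\A Sg-g\|^2\le e^{-\Lambda(k)} .$$
Then its distributed version has risk at least $e^{cT(k)}$ whenever ${\rm var}(y|x)=\sigma^2$.
\end{theorem}

The proof uses functions of moderate kernel norm that are almost invisible on the sample. They are constructed in Section \ref{subsec:needle}.

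\begin{proposition}\label{prop:needle}
Let $k$ be admissible, with $T\ge C\log N$ and $k^d\le n$. There are a constant $C_*$ and a nonrandom subspace $V\subset\H_K$ of dimension at most $n$ such that
$$\|g\|_K\le e^{C_*\Lambda}\|g\|\qquad(g\in V).$$
With probability at least $1-e^{-cT}$, the space $V$ has a two dimensional subspace $W$ such that
$$\|g\|_n\le e^{-cT}\|g\|\qquad(g\in W).$$
\end{proposition}

Say that $\A$ \emph{reproduces} $V$ if $\|\A Sg-g\|\le\frac12\|g\|$ for all $g\in V$. In that case
\begin{equation}\label{eq:amplify}
\|\A Sg\|\ge\tfrac12\|g\|\ge\frac{e^{cT}}{2\sqrt n}\,|Sg|\qquad(g\in W),
\end{equation}
and $S$ is injective on $W$.

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Apply the proposition with $k'=k/M$, where the constant $M$ is so large that $(2C_*+1)\Lambda(k')\le\Lambda(k)$. Summing the hypothesis over an $\H_K$-orthonormal basis of $V$ gives
$$\bE\sup_{0\ne g\in V}\frac{\|\A Sg-g\|^2}{\|g\|^2}\le ne^{2C_*\Lambda(k')-\Lambda(k)}\le ne^{-\Lambda(k')},$$
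which tends to zero. Also $T(k')\ge cT(k)$ by \eqref{eq:scaling}. So \eqref{eq:amplify} holds with probability at least $1/2$. By \eqref{eq:varlow} the risk is at least $\sigma^2e^{2cT}/(8N^2)$. This exceeds $e^{cT}$ when $T\ge C\log N$.
\end{proof}

The level in Theorem \ref{thm:tradeoff} is sharp. Steps 1 and 2 in Section \ref{sec:upper} show that, when $T\le c\log N$, KRR with $\lambda=e^{-2\Lambda}$ satisfies the displayed hypothesis and has variance $O(k^d/n)$ on each machine.

\section{Preliminaries}\label{sec:pre}

We have $S\A_\lambda=\psi_\lambda(\KK)$ and, on $\H_K$, $\A_\lambda S=\psi_\lambda(\hat L)$. By \eqref{eq:filter} and the spectral theorem, for $\bv\in\RR^n$ and $g\in\H_K$,
\begin{gather}
\|\A_\lambda\bv\|_n\le\|\bv\|_n,\qquad\lambda\|\A_\lambda\bv\|_K^2\le C\|\bv\|_n^2,\label{eq:F1}\\
\|\A_\lambda Sg-g\|_K\le\|g\|_K,\qquad\|\A_\lambda Sg-g\|_n^2\le C\lambda\|g\|_K^2.\label{eq:F2}
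\end{gather}

We use the following classical facts, in which $Q$ is a polynomial of total degree at most $r\ge1$.
\begin{enumerate}
\item[(P1)] On at least half of the volume of any convex body $U$ we have $|Q|\ge(9d)^{-r}\max_U|Q|$. This follows from the Remez inequality $\max_U|Q|\le(4d\vol U/\vol E)^r\sup_E|Q|$ for $E\subset U$ \cite{BG}.
\item[(P2)] If $|Q|\le1$ on the segment $[0,x]$, then $|Q(tx)|\le(4t)^r$ for $t\ge1$. If $|Q|\le1$ on a ball with center $x_0$ and radius $\varrho$, then $|Q(x)|\le(2+2|x-x_0|/\varrho)^r$ on $\RR^d$. On a fixed complex dilate of a cube, $|Q|$ is at most $C^r$ times its root mean square on the cube.
\item[(P3)] The orthonormal Legendre polynomials on $[-1,1]$ satisfy $P_j(z)^2\le j+\frac12$ and $P_j(z)^2\le(1-z^2)^{-1/2}$. For a finite sum $P=\sum_j\alpha_jP_j$,
$$\int_{-1}^1(1-z^2)^r|P^{(r)}(z)|^2dz=\sum_{j\ge r}\alpha_j^2\frac{(j+r)!}{(j-r)!};$$
see \cite{Szego,Schwab}.
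\end{enumerate}

From now on $k$ is admissible. Put
$$b=p/k\le1,\qquad\Omega=p^{1/a}/h\le k .$$
Either $\Omega=k$ or $b=1$, and $\Lambda\asymp p\log(ek/\Omega)$. If $g\in L^2(\RR^d)$ has spectrum in $\{|\xi|\le M\Omega\}$, then Assumption 2 and $h\ge1/N$ give
\begin{equation}\label{eq:band}
\|g\|_K\le e^{C_Mp}\|g\|_{L^2(\RR^d)} .
\end{equation}

\begin{lemma}\label{lem:taylor}
For every $A\ge1$ there are constants $c_A,C_A$ with the following property. On any ball of radius $c_Ab$, every $u\in\H_K$ is uniformly within $e^{-A\Lambda}\|u\|_K$ of a polynomial of degree at most $C_Ap$.
\end{lemma}

\begin{proof}
Let $J=\lceil A\max(1,a)p\rceil$ and take the Taylor polynomial of degree $J-1$ at the center. At distance at most $\varrho=c_Ab$, the remainder is bounded by
$$\int|\hat u(\xi)|\frac{(\varrho|\xi|)^J}{J!}d\xi
\le\|u\|_K\frac{\varrho^J}{J!}\Big(\int|\xi|^{2J}w_h\Big)^{1/2}
\le\|u\|_K\Big(\frac{C\varrho J^{1/a}}{hJ}\Big)^J .$$
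For small $c_A$ the last factor is at most $(\Omega/(ek))^J\le e^{-A\Lambda}$.
\end{proof}

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item[{\rm(i)}] For every $f$ in the unit H\"older ball there is $g\in\H_K$ with $\sup_\X|f-g|\le Ck^{-s}$ and $\|g\|_K\le e^{\Lambda/4}$.
\item[{\rm(ii)}] There is $f_k$ in the unit H\"older ball such that $\|f_k-u\|\ge ck^{-s}$ whenever $\|u\|_K\le e^\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to obtain $\|g\|_K\le e^{C\Lambda}$, since by \eqref{eq:scaling} we may then replace $k$ by $k/M$. Let $\X\subset[-L,L]^d$. Fix a real Schwartz function $\chi$ with compact spectrum and $\chi\ge\frac12$ on $[-2L,2L]^d$. Let $f_1$ be supported in $(-2L,2L)^d$, have bounded $C^s$ norm, and equal $f/\chi$ on $\X$.

If $\Omega=k$, Jackson's theorem gives a bounded trigonometric polynomial $P$ of period $4L$ and degree at most $k$ that is within $Ck^{-s}$ of $f_1$ on $\X$. Take $g=\chi P$ and use \eqref{eq:band}.

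Otherwise $p=k$. Put $\theta=\Omega/(4Lk)$ and $Y(x)=(\sin(\theta x_j)/\theta)_{j\le d}$. Then $Y(\X)\subset[-L,L]^d$. On this cube the inverse $Y^{-1}(z)=(\arcsin(\theta z_j)/\theta)_{j\le d}$ has derivatives bounded uniformly in $\theta$. So some algebraic polynomial $P$ of degree at most $k$ is within $Ck^{-s}$ of $f_1\circ Y^{-1}$ there. Take $g=\chi\cdot(P\circ Y)$. Its spectrum lies in $\{|\xi|\le C\Omega\}$, and $|P\circ Y|\le(Ck/\Omega)^k\le e^{C\Lambda}$ on $\RR^d$ by (P2). Again \eqref{eq:band} applies.

(ii) Let $f_k(x)=c(Mk)^{-s}\sin(Mkx_1)$. Consider a segment of length $cb$ parallel to the first axis. By Lemma \ref{lem:taylor} with $A=2$, the function $u$ is within $e^{-\Lambda}$ on this segment of a polynomial $P$ of degree $J\le Cp$. For a large constant $M$ the segment contains at least $2J$ full periods of $f_k$, and $P$ changes sign in at most $J$ of them. On every other period, $\int(f_k-P)^2\ge\frac12\int f_k^2$. Since $e^{-\Lambda}=o(k^{-s})$, the mean square of $f_k-u$ on the segment is at least $ck^{-2s}$. Integrate over disjoint segments that fill at least half of a fixed cube in $\X$.
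\end{proof}

Let $\Gamma$ be the union of the sets $\Phi(\partial[-1,1]^d)$ over the charts of Assumption 1. For $t\le2$, its $t$-neighborhood has volume at most $Ct$. The next lemma provides a cutoff near $\Gamma$ that changes kernel norms by much less than $e^\Lambda$.

\begin{lemma}\label{lem:cutoff}
There is a constant $c_0>0$ such that the following holds with
$$\kappa=N^{c_0},\qquad\Delta=\Lambda/\kappa,\qquad B=\{x:{\rm dist}(x,\Gamma)\le1/\kappa\}.$$
We have $\kappa^2\le p$. There is a function $\phi$ with $0\le\phi\le C$, $\phi\ge1$ on $B$ and $\int\phi\le C/\kappa$. For every $u\in\H_K$ and $i\in\{1,2\}$ there is $u_i\in\H_K$ with
$$\sup|\phi^iu-u_i|\le e^{-3\Lambda}\|u\|_K,\qquad\|u_i\|_K\le e^\Delta\|u\|_K .$$
\end{lemma}

\begin{proof}
Take a Schwartz function $\chi\ge0$ that is positive on the closed unit ball and has spectrum in that ball. Let $\phi$ be a large constant times the convolution of $\kappa^d\chi(\kappa\,\cdot)$ with the indicator of the $2/\kappa$-neighborhood of $\Gamma$. It has the stated bounds. The Fourier transform of $\phi^i$ is supported in $\{|\xi|\le2\kappa\}$ and has $L^1$ norm at most $N^C$.

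Let $u_0$ be the part of $u$ with frequencies $|h\xi|\le(M\Lambda)^{1/a}$. For a large constant $M$, the Cauchy--Schwarz inequality gives $\sup|u-u_0|\le e^{-4\Lambda}\|u\|_K$. Put $u_i=\phi^iu_0$. For such $\xi$ and for $|\xi'|\le2\kappa$,
$$\log\frac{w_h(\xi)}{w_h(\xi+\xi')}\le C\big(\log N+\kappa^a+\kappa\Lambda^{1-1/\max(a,1)}\big).$$
Since $\Lambda\ge p\ge N^c$, the right side is $o(\Delta)$ and $\kappa^2\le p$ when $c_0$ is small. Minkowski's inequality in $\xi'$ gives the bound on $\|u_i\|_K$.
\end{proof}

\section{Error bounds for distributed spectral algorithms}\label{sec:upper}

The main result of this section compares the population norm with the empirical norm on one machine. Fix $A\ge1$ and put
$$\mathcal E(u)=\|u\|_n^2+e^{-2A\Lambda}\|u\|_K^2,\qquad Z=\sup_{0\ne u\in\H_K}\frac{\|u\|^2}{\mathcal E(u)} .$$
Constants may now depend on $A$. We always have $Z\le Ce^{2A\Lambda}$.

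\begin{theorem}\label{thm:sampling}
\begin{enumerate}
\item[{\rm(i)}] There is a constant $C_1$ such that for every integer $r$ with $CT\le r\le cp$,
$$\bP(Z>e^{C_1r})\le CN^d\exp(-cr^{d+q}/T^q).$$
\item[{\rm(ii)}] If $T\le\log N$, there is an event $\mathcal G$ of probability at least $1-\exp(-N^c)$, determined by the inputs, on which
$$\|u\|^2\le C\mathcal E(u)+2\|u\mathbf 1_B\|^2\qquad(u\in\H_K).$$
\item[{\rm(iii)}] There is a function $\omega\ge1$ with $\int_\X\omega^{3/2}\le C$ such that
$$u(x)^2\le Ck^d\omega(x)\big(\|u\|^2+e^{-2A\Lambda}\|u\|_K^2\big)\qquad(u\in\H_K,\ x\in\X).$$
\end{enumerate}
\end{theorem}

The theorem is proved in Section \ref{subsec:sampling}. We first derive its consequences.

\begin{corollary}\label{cor:moment}
For every $\gamma>0$ there is $c_\gamma>0$ such that $T\le c_\gamma\log N$ implies $\bE Z^2\le CN^\gamma$. If $T^q\le c/\log N$, then $\bE Z^2\le C$.
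\end{corollary}

\begin{proof}
Put $r_0=\lceil\gamma\log N/(2C_1)\rceil$ in the first case and $r_0=1$ in the second. If the constant in the hypothesis is small, then $r_0\ge CT$, and the exponent $cr^{d+q}/T^q$ in Theorem \ref{thm:sampling}(i) is at least $d\log N+(2C_1+1)r$ for all $r\ge r_0$. Let $r_1=\lfloor cp\rfloor$. Summing over $r_0\le r<r_1$ shows that the event $\{Z\le e^{C_1r_1}\}$ contributes at most $Ce^{2C_1r_0}$ to $\bE Z^2$. Its complement contributes at most $CN^d\exp(4A\Lambda-cp^2/\log N)$, which tends to zero because $\Lambda\le Cp\log N$ and $p\ge N^c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cliff}(i)]
We bound the two terms of \eqref{eq:dec}. Take $A=3$. Since $e^{-2\Lambda}\le\lambda\le e^{-\Lambda}$, we have $\mathcal E(u)\le\|u\|_n^2+\lambda\|u\|_K^2$. Corollary \ref{cor:moment} with $\gamma=c_0/2$ gives
\begin{equation}\label{eq:Z}
\big(\bE(1+Z)^2\big)^{1/2}\le C\kappa^{1/4}.
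\end{equation}

\emph{Step 1: the variance.} Let $u=\A_\lambda\be$, and let $\bE_\be$ denote expectation given the inputs and $\lambda$. By \eqref{eq:filter}, $\psi_\lambda(\mu)^2/\mu\le C/(\mu+\lambda)$. Hence Theorem \ref{thm:sampling}(iii) gives
\begin{align}
\bE_\be u(x)^2&\le\frac{C\sigma^2}n\langle K_x,(\hat L+\lambda)^{-1}K_x\rangle_K
=\frac{C\sigma^2}n\sup_{0\ne v\in\H_K}\frac{v(x)^2}{\|v\|_n^2+\lambda\|v\|_K^2}\nonumber\\
&\le\frac{C\sigma^2k^d}n(1+Z)\omega(x).\label{eq:pointvar}
\end{align}
Also $\psi_\lambda(\mu)^2(1+\lambda/\mu)\le C\mu/(\mu+\lambda)$, so
$$\bE_\be\mathcal E(u)\le\frac{C\sigma^2}n\Tr\big(\hat L(\hat L+\lambda)^{-1}\big).$$
The trace is concave in $\hat L$. With $L_K=\bE\hat L$, its expectation is therefore at most
$$\Tr\big(L_K(L_K+\lambda)^{-1}\big)=\int\sup_{0\ne v\in\H_K}\frac{v(x)^2}{\|v\|^2+\lambda\|v\|_K^2}\,d\rho_\X(x)\le Ck^d .$$
On $\mathcal G$ use Theorem \ref{thm:sampling}(ii) and integrate \eqref{eq:pointvar} over $B\cap\X$, where $\int\omega\le C\kappa^{-1/3}$ by H\"older's inequality. Off $\mathcal G$ integrate \eqref{eq:pointvar} over $\X$. With \eqref{eq:Z} we obtain
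$$\bE\|\A_\lambda\be\|^2\le\frac{C\sigma^2k^d}n\Big(1+\kappa^{1/4}\big(\kappa^{-1/3}+\bP(\mathcal G^c)^{1/2}\big)\Big)\le\frac{C\sigma^2k^d}n .$$

\emph{Step 2: the smooth part of the target.} By \eqref{eq:F2}, every $g\in\H_K$ satisfies
$$\bE\|\A_\lambda Sg-g\|^2\le C\,\bE[Z\lambda]\,\|g\|_K^2 .$$
Take $g$ from Lemma \ref{lem:approx}(i) with $f=f^*$. The bound is then $C\kappa^{1/4}e^{-\Lambda/2}\le k^{-2s}$. Put $f_0=f^*-g$ and $\delta=\sup_\X|f_0|\le Ck^{-s}$. It remains to show that $u=\A_\lambda Sf_0$ satisfies $\bE\|u\|^2\le C\delta^2$.

\emph{Step 3: the fitted values do not concentrate near $\Gamma$.} By \eqref{eq:F1},
$$\|u\|_n\le\delta,\qquad\|u\|_K\le C\delta\lambda^{-1/2}\le C\delta e^\Lambda,\qquad\mathcal E(u)\le C\delta^2 .$$
Let $u_1,u_2$ be given by Lemma \ref{lem:cutoff}, so that $\sup|\phi^iu-u_i|\le C\delta e^{-2\Lambda}$ and $\|u_2\|_n\le C\delta$. Since $Su=\psi_\lambda(\KK)Sf_0$,
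\begin{align*}
\|\phi u\|_n^2&\le\langle Su,Su_2\rangle_n+C\delta^2e^{-2\Lambda}\\
&=\langle Sf_0,Su_2\rangle_n-\langle(I-\psi_\lambda(\KK))Sf_0,Su_2\rangle_n+C\delta^2e^{-2\Lambda}.
\end{align*}
The first term is at most $C\delta^2(\|\phi\|_n+e^{-2\Lambda})$. Split the second according to the eigenvalues $\mu$ of $\KK$.
\begin{itemize}
\item For $\mu>\lambda e^{4\Delta}$ we have $1-\psi_\lambda(\mu)\le Ce^{-4\Delta}$. These eigenvalues contribute at most $C\delta^2e^{-4\Delta}$.
\item The component of $Su_2$ with $\mu<\lambda e^{-4\Delta}$ has $\|\cdot\|_n$-norm at most $\lambda^{1/2}e^{-2\Delta}\|u_2\|_K\le C\delta e^{-\Delta}$. It contributes at most $C\delta^2e^{-\Delta}$.
\item Let $E_\lambda$ be the spectral projection onto the remaining eigenvalues. They contribute at most $C\delta\|E_\lambda Sf_0\|_n$.
\end{itemize}
As $\Delta\ge\kappa$, we conclude that
$$\|\phi u\|_n^2\le C\delta\big(\delta\|\phi\|_n+\delta/\kappa+\|E_\lambda Sf_0\|_n\big).$$
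Here we use the randomness of $\lambda$. Given the inputs, each eigenvalue satisfies $|\log(\mu/\lambda)|\le4\Delta$ with probability at most $8\Delta/\Lambda=8/\kappa$. Since $f_0$ does not depend on $\lambda$, this gives $\bE\|E_\lambda Sf_0\|_n^2\le8\delta^2/\kappa$. Moreover $\bE\|\phi\|_n^2\le C/\kappa$. Therefore
\begin{equation}\label{eq:layer}
\big(\bE\|\phi u\|_n^4\big)^{1/2}\le C\delta^2\kappa^{-1/2}.
\end{equation}

\emph{Step 4: conclusion.} Apply the definition of $Z$ to $u_1$:
$$\|u\mathbf 1_B\|^2\le\|\phi u\|^2\le2Z\mathcal E(u_1)+C\delta^2e^{-4\Lambda}\le C(1+Z)\big(\|\phi u\|_n^2+\delta^2e^{-2\Lambda}\big).$$
By \eqref{eq:Z}, \eqref{eq:layer} and the Cauchy--Schwarz inequality, $\bE\|u\mathbf 1_B\|^2\le C\delta^2$. Use Theorem \ref{thm:sampling}(ii) on $\mathcal G$ and $\|u\|^2\le CZ\delta^2$ off $\mathcal G$. This gives $\bE\|u\|^2\le C\delta^2$, and \eqref{eq:dec} yields the stated bound.

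If $T^q\le c/\log N$, then $\bE Z\le C$. For fixed $\lambda$ we then replace Steps 3 and 4 by the inequality $\|u\|^2\le CZ\delta^2$.
\end{proof}

\subsection{Sampling inequalities on graded meshes}\label{subsec:sampling}

We cover $\X$ by patches of diameter about $b$, on which $u$ is close to a polynomial of degree about $p$. We then cut each patch into cells, on which degree $r$ suffices. The cells get thinner towards the boundary, and the index $T$ is the degree at which even the smallest cell receives enough sample points.

\medskip
\noindent\emph{Patches.} Let $b_0=cb$ with $c$ small. Consider the intervals $[-1+ib_0,-1+(i+4)b_0]$ for integers $i\ge0$. The core of such an interval is its middle half, extended to the endpoint $-1$ when $i=0$. For each chart $\Phi$, keep those products of $d$ intervals whose product of cores meets $[-1,0]^q\times[-\frac12,\frac12]^{d-q}$. Rescaling each product to $[-1,1]^d$ and composing with $\Phi$ gives maps $\Phi_\iota:[-1,1]^d\to\X$, which we call patches.

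There are at most $Cb^{-d}$ patches. Their images have bounded overlap, their Jacobians are comparable to $b^d$, and the images of their cores cover $\X$. Each core is a product of intervals $[-\frac12,\frac12]$ and at most $q$ intervals $[-1,\frac12]$. We call coordinates of the second kind \emph{boundary coordinates}. In a boundary coordinate, the face $z_j=-1$ is mapped into $\Gamma$. Below, $\|\cdot\|_2$ is the norm of $L^2([-1,1]^d)$.

\begin{lemma}\label{lem:patch}
There is an integer $J$ with $p\le J\le Cp$ such that for every patch and every $u\in\H_K$, the function $v=u\circ\Phi_\iota$ satisfies
$$\sup_{[-1,1]^d}|v-P|\le e^{-p}\|v\|_2+Ce^{-A\Lambda}\|u\|_K$$
for some polynomial $P$ of degree at most $J$ in each variable.
\end{lemma}

\begin{proof}
Let $P_0$ be given by Lemma \ref{lem:taylor} on a ball containing the image of the patch. Since $b_0$ is small, $\Phi_\iota$ extends holomorphically to the closed polydisc of radius $2$ and maps it to within $Cb_0$ of $\Phi_\iota(0)$. The real image contains a cube of side $cb_0$ about that point. By (P2), $|P_0\circ\Phi_\iota|\le e^{Cp}\|P_0\circ\Phi_\iota\|_2$ on the polydisc. Let $P$ be the Taylor series of $P_0\circ\Phi_\iota$, truncated at degree $J$ in each variable. By Cauchy's estimates the error on $[-1,1]^d$ is at most $C2^{-J}e^{Cp}\|P_0\circ\Phi_\iota\|_2$. Take $J$ to be a large multiple of $p$.
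\end{proof}

\noindent\emph{Cells.} For an integer $\nu\ge2$, divide $[-1,1]$ at the points $-\cos(i\pi/\nu)$, $0\le i\le\nu$. A cell is a product $R$ of $d$ such intervals, and $|R|$ is its volume. The interval containing $z$ has length at least $c\max\{\nu^{-2},\nu^{-1}\sqrt{1-z^2}\}$. Let $\Pi_r$ be the orthogonal projection in $L^2([-1,1]^d)$ onto the functions that are, on each cell, polynomials of degree less than $r$ in each variable.

\begin{lemma}\label{lem:hp}
Let $P$ have degree at most $J$ in each variable. If $r\ge1$, $\nu\ge MJ/r$ and $M$ is large enough, then
$$\Big(\sum_R|R|\sup_R|P-\Pi_rP|^2\Big)^{1/2}\le(C/M)^r\|P\|_2,$$
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
First let $d=1$. The identity in (P3) gives
$$\int_{-1}^1(1-z^2)^j|P^{(j)}|^2\le(J+1)^{2j}\|P\|_2^2 .$$
Rescaled to a cell $[z',z'']$, the same identity gives
$$\int_{z'}^{z''}|P-\Pi_jP|^2\le\frac1{(2j)!}\int_{z'}^{z''}\big((z-z')(z''-z)\big)^j|P^{(j)}|^2 .$$
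On every cell, $(z-z')(z''-z)\le(\pi/\nu)^2(1-z^2)$. For an inner cell this holds because $\sqrt{1-z^2}$ varies by a factor at most $2$ on it, so that $z''-z'\le2(\pi/\nu)\sqrt{1-z^2}$. For the first cell it holds because $z-z'=1+z$, $z''-z\le\pi^2/(2\nu^2)$ and $1-z\ge1$. The last cell is symmetric. Hence for $j\ge r$
$$\|P-\Pi_jP\|_2\le\Big(\frac{e\pi(J+1)}{2\nu j}\Big)^j\|P\|_2\le(9/M)^j\|P\|_2 .$$
In dimension $d$, treating one variable at a time gives the same bound with an extra factor $d$.

Now write $P-\Pi_rP=\sum_{j\ge r}Q_j$ with $Q_j=(\Pi_{j+1}-\Pi_j)P$. The projections are nested, so $\|Q_j\|_2\le\|P-\Pi_jP\|_2$. By (P3), $|R|\sup_RQ_j^2\le(j+1)^{2d}\int_RQ_j^2$. The left side in the lemma is thus at most $\sum_{j\ge r}d(j+1)^d(9/M)^j\|P\|_2$.
\end{proof}

Pull the sample points in the image of a patch back to $[-1,1]^d$, and call them $z_i$. Put $C_0=(9d)^d$. A cell $R$ is \emph{well sampled} if every polynomial $Q$ of degree less than $r$ in each variable satisfies $|Q(z_i)|\ge C_0^{-r}\max_R|Q|$ for at least $cnb^d|R|$ of the points $z_i\in R$.

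\begin{lemma}\label{lem:cell}
Let the constant $c$ in this definition be small enough. If $nb^d|R|\ge Cr^d$, then $R$ is well sampled with probability at least $1-C\exp(-cnb^d|R|)$. The constants do not depend on $\nu$.
\end{lemma}

\begin{proof}
By the Chernoff bound, the number $n_R$ of points in $R$ is at least $cnb^d|R|$ with the required probability. Given $n_R$, these points are independent, with a density comparable to the uniform density on $R$. By (P1), each set $\{|Q|\ge C_0^{-r}\max_R|Q|\}$ has probability at least a constant $c'>0$ under this density. Each of these sets is a union of two sets of the form $\{Q'\ge0\}$, with $Q'$ in a linear space of dimension $r^d$. So they form a class of VC dimension at most $V_0=Cr^d$. By the Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{DGL}, the probability that one of them contains fewer than $c'n_R/2$ points is at most $8(en_R/V_0)^{V_0}\exp(-n_Rc'^2/128)$. This is at most $8e^{-cn_R}$ once $n_R/V_0$ exceeds a constant.
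\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Let $1\le r\le cp$ and $\nu=\lceil MJ/r\rceil$. Call a cell \emph{active} if it meets the core of its patch. For $u\in\H_K$ and a patch, take $v$ and $P$ from Lemma \ref{lem:patch}, and put $e_R=\sup_R|v-\Pi_rP|$. On a well sampled cell, the definition applied to $Q=\Pi_rP$ gives
$$b^d\int_Rv^2\le2b^d|R|\big(\max_RQ^2+e_R^2\big)\le CC_0^{2r}\Big(\frac1n\sum_{z_i\in R}v(z_i)^2+b^d|R|e_R^2\Big).$$
By Lemmas \ref{lem:patch} and \ref{lem:hp},
$$\sum_R|R|e_R^2\le C\big((C/M)^{2r}+e^{-2p}\big)\|v\|_2^2+Ce^{-2A\Lambda}\|u\|_K^2 .$$
Let $B_0$ be the union of the images of the active cells that are not well sampled. Summing over cells and patches, and using the bounded overlap, we get
$$\|u\|^2\le CC_0^{2r}\Big(\mathcal E(u)+\big((C/M)^{2r}+e^{-2p}\big)\|u\|^2\Big)+\|u\mathbf 1_{B_0}\|^2 .$$
The constants here do not depend on $M$. Fix $M$ large, and take the constant in $r\le cp$ small. Then the coefficient of $\|u\|^2$ on the right is at most $\frac12$, so
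\begin{equation}\label{eq:master}
\|u\|^2\le e^{C_1r}\mathcal E(u)+2\|u\mathbf 1_{B_0}\|^2\qquad(u\in\H_K).
\end{equation}
Note that $\nu\le Cp/r$ and that the total number of cells is at most $Cb^{-d}\nu^d\le CN^d$.

(i) An active cell has sides at least $c\nu^{-2}$ in the boundary coordinates and at least $c\nu^{-1}$ in the others. Hence
$$nb^d|R|\ge cn(p/k)^d(r/p)^{d+q}=cr^{d+q}/T^q .$$
For $r\ge CT$, Lemma \ref{lem:cell} and a union bound show that $B_0$ is empty with the stated probability.

(ii) Take $r=1$. Suppose that the image of an active cell is not contained in $B$. Then the cell contains a point with $c/\kappa\le1+z_j\le\frac74$ in every boundary coordinate. So $|R|\ge c\nu^{-d}\kappa^{-q/2}$, and
$$nb^d|R|\ge cnk^{-d}\kappa^{-q/2}=c\Big(\frac p{T\sqrt\kappa}\Big)^q\ge N^c .$$
Let $\mathcal G$ be the event that all such cells are well sampled. It has the stated probability by Lemma \ref{lem:cell}. On $\mathcal G$ we have $B_0\subset B$, and \eqref{eq:master} applies.

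(iii) For $x\in\X$ choose a patch with $x=\Phi_\iota(z)$ and $z$ in the core, and put $\omega(x)=\prod_j(1-z_j^2)^{-1/2}$. Each patch contributes at most $Cb^d$ to $\int\omega^{3/2}$. By (P3), $P(z)^2\le(J+1)^d\omega(x)\|P\|_2^2$. Combine this with Lemma \ref{lem:patch}, with $\|v\|_2^2\le Cb^{-d}\|u\|^2$ and with $J/b\le Ck$.
\end{proof}

\section{Lower bounds for distributed spectral algorithms}\label{sec:lower}

The main result of this section is that every spectral algorithm with a small parameter reproduces the functions of Proposition \ref{prop:needle}, simultaneously for all such parameters.

\begin{theorem}\label{thm:reproduce}
Let $k$ be admissible, with $T(k)\ge C\log N$ and $k^d\le n$. With probability at least $1-2e^{-cT(k)}$ over the inputs of one machine, there is a two dimensional space $W\subset\H_K$, on which $\|\cdot\|$ is a norm, such that
$$\|g\|_n\le e^{-cT(k)}\|g\|,\qquad\|\A_\lambda Sg-g\|\le\tfrac12\|g\|$$
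for all $g\in W$ and all $0<\lambda\le e^{-\Lambda(k)}$.
\end{theorem}

\begin{proof}
Put $A=C_*+1$ and $k'=k/M$, and let primes denote values at $k'$. For a large constant $M$ we have $2A\Lambda'\le\Lambda(k)$, and $T'\le p'/M$ because $k^d\le n$. Also $T'\ge cT(k)$, so we may assume that $T'$ is a large multiple of $\log N$. Apply Theorem \ref{thm:sampling}(i) at $k'$ with $r=\lceil CT'\rceil$. With probability at least $1-e^{-T'}$ we have $Z\le e^{CT'}$, and this is at most $e^{\Lambda'}$ when $M$ is large. Let $V$ and $W$ be given by Proposition \ref{prop:needle} at $k'$. For $g\in V$ and $\lambda\le e^{-2A\Lambda'}$, \eqref{eq:F2} gives
$$\|\A_\lambda Sg-g\|^2\le CZe^{-2A\Lambda'}\|g\|_K^2\le Ce^{-\Lambda'}\|g\|^2\le\tfrac14\|g\|^2 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cliff}(ii)]
By Theorem \ref{thm:reproduce}, inequality \eqref{eq:amplify} holds with probability at least $\frac12$ on a machine with $\lambda_\ell\le e^{-\Lambda(k)}$. By \eqref{eq:varlow} the risk is at least $\sigma^2e^{2cT}/(8N^2)\ge e^{cT}$.
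\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $T(1/h)\le1$, the number $k_\circ$ is well defined. It satisfies
$$(hk_\circ)^{d+aq}\ge(hk_\circ)^dp(k_\circ)^q=h^dn\log^qN\ge N^{\varepsilon d}.$$
Hence $p(k_\circ)\ge N^c$ and $k_\circ^d\le nN^{-c}$. After decreasing $\varepsilon$, the number $k_*$ and all constant multiples of $k_\circ$ are admissible. Theorem \ref{thm:cliff}(i) with $k=\min\{k_*,ck_\circ\}$ gives the upper bound.

The lower bound $cN^{-2s/(2s+d)}$ holds for all estimators \cite{Stone}. For the other term, take $k=Mk_\circ$, with $M$ so large that Theorem \ref{thm:cliff}(ii) applies. Take $f^*=f_k$ from Lemma \ref{lem:approx}(ii) and Gaussian noise, and condition on the parameters. If some $\lambda_\ell\le e^{-\Lambda}$, the risk is at least $1$. Otherwise \eqref{eq:F1} and Markov's inequality give
\begin{equation}\label{eq:normbound}
\|\bar f\|_K^2\le Ce^\Lambda\frac1N\sum_{i=1}^Ny_i^2\le e^{2\Lambda}
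\end{equation}
with probability at least $1-Ce^{-\Lambda}$. On this event $\|\bar f-f^*\|\ge ck^{-s}$. In both cases the risk is at least $ck_\circ^{-2s}$.

Finally, the minimax rate is attained if and only if $k_*=O(k_\circ)$. By \eqref{eq:scaling} this is equivalent to $T(k_*)=O(\log N)$, and $T(k_*)^q=p(k_*)^qmN^{-2s/(2s+d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Take $k=Mk_\circ$ and $f^*=f_k$ as above. The event in \eqref{eq:normbound} covers all $\lambda>e^{-\Lambda}$ at once. For the other values, condition on all inputs, and assume that the event of Theorem \ref{thm:reproduce} holds on the first machine. Condition also on all the noise, except for the orthogonal projection $\bv$ of the first machine's noise onto the plane $SW$. Then $\bv$ is an isotropic Gaussian vector in that plane.

Let $P_W$ be the projection onto $W$ in $L^2(\rho_\X)$. We can write
$$P_W(\bar f_\lambda-f^*)=\zeta(\lambda)+H(\lambda)\bv,\qquad H(\lambda)=\tfrac1mP_W\A_\lambda:SW\to W,$$
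where $\zeta(\lambda)$ does not depend on $\bv$. For $g\in W$ and $\lambda\le e^{-\Lambda}$, Theorem \ref{thm:reproduce} gives
$$\|H(\lambda)Sg\|\ge\frac{\|g\|}{2m}\ge\frac{|Sg|}\varrho,\qquad\varrho=2Ne^{-cT}.$$
So if $\|\bar f_\lambda-f^*\|\le1$ for some $\lambda\le e^{-\Lambda}$, then $\bv$ lies within $\varrho$ of the plane curve $\lambda\mapsto-H(\lambda)^{-1}\zeta(\lambda)$.

For KRR and BCKRR, the coordinates of this curve are rational functions of $\lambda$ of degree $O(N)$. The curve therefore consists of $O(N)$ arcs on which both coordinates are monotone. Each arc lies in the graph of a $1$-Lipschitz function over one of the diagonals, so its $\varrho$-neighborhood has Gaussian measure at most $C\varrho$. The total probability of failure is at most $Ce^{-\Lambda}+CN^2e^{-cT}$. Since $T\ge M\log N$, this is at most $1/N$ for large $M$.
\end{proof}

\subsection{Functions hidden in a corner}\label{subsec:needle}

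It remains to prove Proposition \ref{prop:needle}. We take a function that decays quickly away from the sharpest corner, and multiply it by a polynomial that vanishes at all sample points near that corner.

\begin{proof}[Proof of Proposition \ref{prop:needle}]
The kernel is translation invariant. By Assumption 1(a) we may therefore use linear coordinates in which $0\in\X\subset[0,\infty)^q\times\RR^{d-q}$. In this proof $|x|$ is the maximum norm in these coordinates. Let $M$ be a large constant and then $c_1\le M^{-2}$ a small constant, both to be fixed below. Put
$$r=\lfloor c_1T\rfloor,\qquad\nu=\lceil p/r\rceil,\qquad b'=p/\Omega\ge b .$$
The hypotheses give $T\le p$, and we may assume that $r\ge\log N$. Thus $\nu\ge M^2$ and $p\le\nu r\le2p$. Recall that either $b'=b$ or $b=1$. Define
$$\Psi(x)=\sum_{j\le q}\frac{x_j}{Mb}+\sum_{j>q}\Big(\frac{x_j}{Mb}\Big)^2,\qquad
G(x)=\prod_{j=1}^d\Big(\frac{\sin(x_j/b')}{x_j/b'}\Big)^{8\nu r}.$$
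Let $F$ be the polynomial of degree $\nu-1$ with $F(\sin^2\theta)=\sin^2(\nu\theta)/(\nu\sin\theta)^2$. Then $0\le F(z)\le\min\{1,(\nu^2z)^{-1}\}$ on $[0,1]$, and $F\ge4/\pi^2$ on $[0,\nu^{-2}]$. Set
$$V=\{G\cdot F(\Psi)^{2r}\cdot Q:\ \deg Q\le r\},\qquad U_t=\{x\in\X:\nu^2\Psi(x)\le t\}.$$
We have $r^d/d!\le\dim V\le(r+1)^d\le k^d\le n$. The function $\Psi$ is convex, nonnegative on $\X$ and zero at the origin. So $U_1$ is convex, and it contains $(cb/\nu^2)\X$. In particular $\vol U_1\ge N^{-C}$.

Let $g=G\,F(\Psi)^{2r}Q$, normalized by $\max_{U_1}|Q|=1$. The constants in the first three steps do not depend on $M$ or $c_1$.

\emph{Step 1: $g$ is not too small.} On $U_1$ we have $|x|\le Mb/\nu$. Since $\sin y/y\ge e^{-y^2}$ for $|y|\le1$, this gives $G\ge\exp(-8drM^2/\nu)\ge e^{-8dr}$ there. Also $F(\Psi)\ge4/\pi^2$ on $U_1$, and $|Q|\ge(9d)^{-r}$ on half of $U_1$ by (P1). As $r\ge\log N$,
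\begin{equation}\label{eq:glow}
\|g\|\ge e^{-C_2r}.
\end{equation}

\emph{Step 2: the kernel norm.} By (P2), on all of $\RR^d$ we have $|Q(x)|\le(C\nu^2(1+|x|/b))^r$ and $|F(\Psi(x))|\le(C(1+|x|/b))^{2\nu}$. Since $\nu^2\le4^\nu$,
\begin{equation}\label{eq:gglobal}
|g(x)|\le\big(C(1+|x|/b)\big)^{5\nu r}\min\{1,b'/|x|\}^{8\nu r}.
\end{equation}
Hence $\|g\|_{L^2(\RR^d)}\le(Cb'/b)^{Cp}=(Ck/\Omega)^{Cp}\le e^{C\Lambda}$. The spectrum of $G$ lies in a ball of radius $C\nu r/b'\le C\Omega$, and multiplication by a polynomial does not enlarge it. Now \eqref{eq:band}, \eqref{eq:glow} and $r\le\Lambda$ give $\|g\|_K\le e^{C_*\Lambda}\|g\|$.

\emph{Step 3: decay away from the corner.} Let $x\in\X$ and $t=\nu^2\Psi(x)$. If $1\le t\le\nu^2$, the segment $[0,x/t]$ lies in $U_1$ by convexity. So $|Q(x)|\le(4t)^r$ by (P2), and
$$|g(x)|\le t^{-2r}(4t)^r=(4/t)^r .$$
If $t>\nu^2$, then $|x|>Mb/d$. When $b=1$, there is no such point in $\X$ for large $M$. Otherwise $b'=b$, and \eqref{eq:gglobal} gives $|g(x)|\le(C/M^3)^{\nu r}$. Fix $M$ large and put $t_0=4e^{C_2+1}$. In all cases, by \eqref{eq:glow},
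\begin{equation}\label{eq:gsmall}
|g(x)|\le e^{-(C_2+1)r}\le e^{-r}\|g\|\qquad(x\in\X\setminus U_{t_0}).
\end{equation}

\emph{Step 4: few sample points lie near the corner.} With $M$ and $t_0$ now fixed, $U_{t_0}$ lies in a box with $q$ sides of length $Cb/\nu^2$ and $d-q$ sides of length $Cb/\nu$. The expected number of sample points in it is at most
$$Cnb^d\nu^{-d-q}\le Cr^{d+q}/T^q\le Cc_1r^d .$$
Fix $c_1$ so small that this is at most $r^d/(8d!)$. By the Chernoff bound, with probability at least $1-e^{-cr^d}$ there are at most $r^d/(2d!)$ sample points in $U_{t_0}$. The functions in $V$ that vanish at all of them then form a space of dimension at least two. By \eqref{eq:gsmall} and homogeneity, they satisfy $\|g\|_n\le e^{-r}\|g\|$. Since $r\ge c_1T/2$, the proof is complete.
\end{proof}

\section{Conclusions and discussions}\label{sec:conclusion}

We determined the learning rate of divide and conquer spectral regression with Gaussian and other very smooth kernels when the target has finite smoothness. Such kernels approximate the target at the optimal rate, and their effective dimension is no larger than it should be. What limits them is that they resolve much finer scales near the boundary than in the interior, and each machine has to sample those scales on its own. Bias correction does not change this, while a smaller bandwidth does.

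The results also bear on the experiments in \cite{SW}. For a fixed Gaussian kernel, a parameter $\lambda=N^{-\alpha}$ corresponds through \eqref{eq:scales} to a degree of order only $\log N/\log\log N$. Asymptotically this is far below both $k_*$ and $k_\circ$, which is consistent with the observed insensitivity to $m$. The tuning rule used there raises a locally chosen parameter to the power $\log N/\log n$. When $n\ge N^\varepsilon$, this multiplies $k$ by a bounded factor, by \eqref{eq:scaling}. So if the local choice has the locally optimal resolution $k\asymp n^{1/(2s+d)}$, then Lemma \ref{lem:approx}(ii) and \eqref{eq:normbound} show that the worst case risk stays at least of order $n^{-2s/(2s+d)}$, the rate of a single machine. Theorem \ref{thm:cliff} indicates that one should extrapolate the resolution $k$ instead, and stop while $T(k)$ is a small multiple of $\log N$.

Some questions remain. The last logarithmic factors in the upper bound use a randomly drawn $\lambda$, and we do not know whether one deterministic value achieves them uniformly over the H\"older ball. The upper bounds need analytic charts, and it would be interesting to find the analogue of $T$ for an arbitrary convex body. We have not treated clipped local estimators, or bandwidths within a subpolynomial factor of $1/k_*$. Finally, the analysis assumes exact arithmetic. With a fixed bandwidth the optimal $\lambda$ is exponentially small, which is a second reason to let the bandwidth shrink.

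\end{document}
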